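# PLUG-IN REGRESSION FROM A CONDITIONAL DENSITY ESTIMATOR: BETWEEN LINEAR AND NONLINEAR MINIMAX RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the conditional law of $Y$ given $X$ yields, by integration, an estimator of every regression function $\mathbb E(g(Y)\mid X=x)$. We study its quadratic risk when $g$ is not known in advance, in the worst case over the functions $g$ and the laws that produce a given regression function. Suppose that the response is Gaussian, with $K\ge3$ coordinates whose regression functions are bounded in norm. We prove that a plug-in estimator whose risk is much smaller than $K/n$ at a single regression function is dominated everywhere, up to a constant, by a linear smoother. Hence, on every star-shaped subset of the unit ball, the minimax plug-in risk is the median of the minimax risk, $K/n$ and the linear minimax risk. This holds up to constants and a logarithm on the middle term, which cannot be removed in general. For a scalar response with bounded conditional density and arbitrary bounded $g$, the domination holds with constant one. We also obtain the rates on Besov classes with $p<2$ and $s>1/p$, for histogram or smooth $g$, with or without independent right censoring.

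*AMS (2020) subject classification.* 62G07, 62G08, 62C20, 62N02.

*Keywords.* Censored data. Conditional density. Linear smoothers. Minimax risk. Plug-in estimation.

## 1. Introduction

Consider observations $(X_i,Y_i)_{1\le i\le n}$, and let $\pi(x,\cdot)$ be the conditional density of $Y_i$ given $X_i=x$. Each function $g$ of the response, which we call a *target*, defines a regression function
$$\pi g(x)=\int g(y)\pi(x,y)\,dy .$$
One reason for estimating $\pi$ is that a single estimator $\hat\pi$ then answers all these regression problems through $\hat\pi g$, including those raised after it has been computed.

Brunel, Comte and Lacour (2007, Section 3.3) made this link explicit. Their contrast is a sum of $K$ regression contrasts, one for each basis function $\psi_k$ in the $y$-direction. On each model, their estimator applies the same least squares projection to all the responses $\psi_k(Y_i)$.

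The structure worth exploiting often belongs to one target rather than to the whole law. In their fourth simulated example, the conditional density changes modality with $x$ while the conditional mean is constant. When the target is known, nonlinear methods exploit structure such as sparsity or spatial inhomogeneity, and they can beat every linear smoother by a power of $n$ (Donoho and Johnstone, 1998). A plug-in estimator may be arbitrarily nonlinear in the data, but it is linear in $g$. Our aim is to find how much of the nonlinear gain survives this constraint.

We first treat the Gaussian version of the system of $K$ regression equations, with the empirical norm as loss. We prove that every plug-in estimator falls into one of two cases:

* its risk is at least of order $K/n$ at *every* regression function; or
* it is dominated at *every* regression function, up to a constant, by a single linear smoother.

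Conversely, every linear smoother is a plug-in estimator, and every regression procedure can be turned into one at an additive cost of order $K/n$, up to a logarithm. For any star-shaped subset $\Theta$ of the unit ball it follows that
$$R^{\rm plug}(\Theta)\ \approx\ \operatorname{med}\{R(\Theta),\ K/n,\ R^{\rm lin}(\Theta)\},\tag{1}$$
where $R$ and $R^{\rm lin}$ are the minimax and linear minimax risks. Thus the linear minimax risk, usually a benchmark for a restricted family of methods, becomes a bound on all estimators of the conditional law when $K$ is large.

We then consider a scalar response. If the conditional density is bounded and all bounded targets are allowed, the domination by linear smoothers is exact. For histogram targets and for smooth targets, we prove the analogue of (1) on inhomogeneous Besov classes, also under independent right censoring.

Optimal estimation of $\pi$ itself is studied by Brunel et al. (2007), Efromovich (2007) and Akakpo and Lacour (2011). Tang and Yang (2025) and Kunkel et al. (2026) obtain minimax rates for weaker losses. In these works the regularity assumption bears on the whole conditional law. Izbicki and Lee (2017) run an arbitrary regression method on each $\psi_k(Y_i)$, which exploits the structure of the basis targets but not that of their linear combinations.

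The requirement that one estimator serve many purposes goes back to Bickel and Ritov (2003), for real-valued functionals. It also underlies the omnipredictors of Gopalan et al. (2022). Closest to our question is Matsuda (2022). For fixed $K$, he shows that singular value shrinkage adapts on Sobolev ellipsoids to all linear combinations of the responses, through an oracle inequality with a remainder of order $K/n$.

The new part of the present paper lies in the lower bounds, which compare arbitrary estimators with linear ones and, in Theorems 1 and 3, need no assumption on the class. Our nonlinear upper bounds rest on an idea of Chernov and Vovk (2009).

Section 2 describes the frameworks and the risks, and Section 3 defines the estimators. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

## 2. Model and assumptions

### 2.1. Model

We use three frameworks.

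* **The vector framework.** The design points $x_1,\dots,x_n$ are fixed and distinct. The $Y_i\in\mathbb R^K$ are independent and Gaussian, with unknown means and identity covariance. The targets are the linear forms $y\mapsto\langle g,y\rangle$ with Euclidean norm $|g|\le1$. Functions of $x$ are identified with elements of $\mathbb H=\mathbb R^n$, with the empirical norm $\|\theta\|^2=n^{-1}\sum_i\theta^2(x_i)$. Thus $\pi$ is a linear map from $\mathbb R^K$ to $\mathbb H$. We write $e_0,\dots,e_{K-1}$ for the canonical basis of $\mathbb R^K$.

* **The scalar framework.** The pairs $(X_i,Y_i)$ are i.i.d. and $Y_i\ge0$. The targets form a class $\mathcal G$ of bounded functions that vanish outside $[0,1]$. The norm $\|\cdot\|$ is that of $\mathbb H=L^2(P_X)$.

* **The censored framework.** This is the scalar framework, except that we observe only $X_i$, $Z_i=Y_i\wedge C_i$ and $\Delta_i=\mathbf 1_{\{Y_i\le C_i\}}$. The $C_i$ are i.i.d., independent of the $(X_i,Y_i)$, with unknown c.d.f. $G$.

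We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\delta_\theta$ for a Dirac mass.

### 2.2. Assumptions on the variables

In the vector framework we always assume:

**[A0]** $K\ge3$ and $\max_k\|\pi e_k\|\le\Lambda$, for a given $\Lambda>1$.

In the other frameworks, each statement specifies which of the following is used.

**[A1]** $\pi(x,y)\le2$ for all $x$ and all $y\in[0,1]$.

**[A2]** $X_1$ has a density on $[0,1]$ bounded by a given $f_1\ge1$.

**[A3]** $G$ is continuous, $1-G(1)\ge c_G$ for a given $c_G>0$, and $\mathbb P(Y_1>1)\ge1/2$.

### 2.3. Plug-in risks

A *plug-in estimator* is a linear map $g\mapsto\hat\pi g\in\mathbb H$ computed from the data. Every estimator of the conditional density or of the conditional law gives one. We do not require positivity. The *risk function* of $\hat\pi$ is
$$r_{\hat\pi}(\theta)=\sup\big\{\mathbb E_\pi\|\hat\pi g-\theta\|^2:\ \pi g=\theta\big\},\tag{2}$$
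where $\pi$ ranges over the model and $g$ over the targets. The supremum is outside the expectation: the target is not random, but it is unknown to the statistician.

For a class $\Theta$ of regression functions, we set
$$R^{\rm plug}(\Theta)=\inf_{\hat\pi}\sup_{\theta\in\Theta}r_{\hat\pi}(\theta).$$
Only $\pi g$ is assumed to lie in $\Theta$. The regression functions of the other targets need not.

## 3. Estimation procedures

### 3.1. Linear smoothers

The ordinary regression problem attached to the vector framework is to estimate $\theta$ from $U=\theta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_n)$. A linear smoother $AU$ has risk
$$r_A(\theta)=\|(I-A)\theta\|^2+\|A\|_F^2/n .$$
Let $R(\Theta)$ be the minimax risk of this problem, and let $R^{\rm lin}(\Theta)=\inf_A\sup_\Theta r_A$. Applying the same $A$ to every coordinate of the response gives a plug-in estimator with risk function $r_A$ on the unit ball. Taking $g=e_0$, with all other coordinates centred, recovers the ordinary problem. Hence, for subsets of the unit ball,
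$$R(\Theta)\le R^{\rm plug}(\Theta)\le R^{\rm lin}(\Theta).\tag{3}$$

In the scalar framework, a linear smoother is $\sum_iW_iU_i$, where the weights $W_i\in\mathbb H$ depend on $X_1,\dots,X_n$ only. For responses $U_i\in\{-1,1\}$ with regression function $\theta$, its risk is
$$r_W(\theta)=\mathbb E\Big\|\sum_iW_i\theta(X_i)-\theta\Big\|^2+\mathbb E\sum_i\big(1-\theta^2(X_i)\big)\|W_i\|^2 .$$
The associated plug-in estimator is $\hat\pi g=\sum_iW_ig(Y_i)$, as in Stone (1977).

### 3.2. Reconciling nonlinear estimators

Suppose that each target $g_j$ in a finite list comes with a proposed regression function $f_j$. The proposals need not be linear in $g_j$, and we do not know which ones are accurate. We want one linear map that does almost as well as each proposal on its own target. Chernov and Vovk (2009) showed that a forecaster can compete with experts who each use their own proper mixable loss. The following is a least squares version of their result.

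Let $E$ and $F$ be Euclidean spaces, and let $\mathcal T$ be a compact convex set of linear maps from $F$ to $E$. We observe i.i.d. pairs $(X_i,\Xi_i)_{i\le m}$, where $\Xi_i$ is a random linear map and $T(x)=\mathbb E(\Xi_1\mid X_1=x)\in\mathcal T$. For $j\le J$, let $g_j\in F$ and let $f_j$ be a function of $x$ with values in $E$. Assume that, for all $j$, $x$, $P\in\mathcal T$ and $v\in E$,
$$|Pg_j|\le b,\qquad |f_j(x)|\le b,\qquad \mathbb E\big(e^{\langle v,(\Xi_1-T(X_1))g_j\rangle}\mid X_1\big)\le e^{\tau^2|v|^2/2}.\tag{4}$$
Put $\lambda=1/(\tau^2+8b^2)$ and $w_{0,j}=1$. For $i=1,\dots,m$, define
$$P_i(x)=\arg\min_{P\in\mathcal T}\sum_jw_{i-1,j}\,|f_j(x)-Pg_j|^2,\tag{5}$$
$$w_{i,j}=w_{i-1,j}\exp\Big\{\frac\lambda2\Big(|\Xi_ig_j-P_i(X_i)g_j|^2-|\Xi_ig_j-f_j(X_i)|^2\Big)\Big\}.$$
In (5) we take the minimizer of least norm. Finally, set $\hat T=m^{-1}\sum_iP_i$.

**Proposition 1.** *Under (4), for every $j\le J$,*
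$$\mathbb E\int|\hat Tg_j-Tg_j|^2\,dP_X\le\int|f_j-Tg_j|^2\,dP_X+\frac{2(\tau^2+8b^2)\log J}{m}.$$

The lists used below are exponentially long. We make no claim of computational efficiency.

## 4. Main results

### 4.1. Vector response

Put
$$\kappa=\frac{1-1/\Lambda}{1+20/(\sqrt\Lambda-1)^2}.$$
This number lies in $(0,1)$ and tends to $1$ as $\Lambda\to\infty$.

**Theorem 1.** *Consider the vector framework under [A0]. Let $\hat\pi$ be a plug-in estimator such that $r_*=n\inf_{\|\theta\|\le1}r_{\hat\pi}(\theta)$ is finite.*

*(i) There is a linear smoother $A$ such that, for all $\|\theta\|\le1$,*
$$r_{\hat\pi}(\theta)\ge\Big(\kappa-3\sqrt{\frac{r_*+1}{K-2}}\Big)\,r_A(\theta).$$

*(ii) If $r_*\le\kappa^3K/240$, there is a linear smoother $A$ such that $r_{\hat\pi}(\theta)\ge\frac\kappa4r_A(\theta)$ for all $\|\theta\|\le1$.*

The smoother depends on $\hat\pi$ but not on $\theta$. The next result gives the converse for the nonlinear case.

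**Theorem 2.** *Consider the vector framework under [A0], and let $0<\eta<1$. Let $\mathcal A$ be any estimator in the ordinary regression problem with noise variance $1/(1-\eta)$, and let $r_{\mathcal A}$ be its risk. There is a plug-in estimator such that, for all $\|\theta\|\le1$,*
$$r_{\hat\pi}(\theta)\le r_{\mathcal A}(\theta)+C\,\frac{K\log(nK\Lambda)}{\eta n},$$
*where $C$ is a numerical constant.*

These theorems describe the attainable risk functions up to constants, the logarithm and the inflation of the noise variance. We say that $\Theta$ is *star-shaped* if $a\Theta\subset\Theta$ for all $a\in[0,1]$.

**Corollary 1.** *Consider the vector framework under [A0], and let $\Theta$ be a nonempty star-shaped subset of the unit ball of $\mathbb H$. Then, with a numerical constant $C$,*
$$\frac{\kappa^3}{240}\operatorname{med}\Big\{R(\Theta),\frac Kn,R^{\rm lin}(\Theta)\Big\}\le R^{\rm plug}(\Theta)\le C\operatorname{med}\Big\{R(\Theta),\frac{K\log(nK\Lambda)}n,R^{\rm lin}(\Theta)\Big\}.$$
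*Moreover, along any sequence of such problems:*

* *$R^{\rm plug}/R\to1$ if $K\log(nK\Lambda)=o(nR)$;*
* *$R^{\rm plug}/R^{\rm lin}\to1$ if $nR^{\rm lin}+1=o(K)$ and $\Lambda\to\infty$.*

The lower bound does not use star-shapedness. Example 4 shows that the logarithm cannot be removed from the upper bound.

### 4.2. Scalar response and censored case

When all bounded targets are allowed, the domination is exact.

**Theorem 3.** *Consider the scalar framework under [A1], with any fixed design law. Let $\mathcal G$ consist of all measurable targets bounded by $1$. For every plug-in estimator with $r_{\hat\pi}(0)<\infty$, there is a linear smoother $W$ such that*
$$r_{\hat\pi}(\theta)\ge r_W(\theta)\qquad\text{for all measurable }\theta\text{ with }|\theta|\le1 .$$
*Conversely, the plug-in estimator associated with any $W$ has risk function at most $r_W$. Hence $R^{\rm plug}(\Theta)=\inf_W\sup_\Theta r_W$ for every class $\Theta$ of such functions that contains $0$.*

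For smaller classes of targets the median reappears. Let $v_n(s)=n^{-2s/(2s+1)}$.

**Theorem 4.** *Let $1\le p<2$, $s>1/p$ and $s'=s-1/p+1/2$. Let $\Theta$ be the unit ball of the Besov space $B^s_{p,\infty}([0,1])$. Consider either the scalar framework under [A2], or the censored framework under [A2]–[A3]. The supremum in (2) also runs over the design and censoring laws, and $n\ge4$.*

*(i) Assume [A1]. Let $\mathcal G$ consist of the step functions on $K\ge4$ equal bins that are bounded by $1$. Then*
$$c\operatorname{med}\Big\{v_n(s),\frac Kn,v_n(s')\Big\}\le R^{\rm plug}(\Theta)\le C\operatorname{med}\Big\{v_n(s),\frac{K\log n}n,v_n(s')\Big\}.$$

*(ii) Put no bound on $\pi$. Let $\mathcal G$ be the unit ball of $B^\gamma_{2,\infty}([0,1])$, with $\gamma>1/2$. Then*
$$c\,v_n\big(\operatorname{med}\{s',\gamma,s\}\big)\le R^{\rm plug}(\Theta)\le C\,v_n\big(\operatorname{med}\{s',\gamma,s\}\big).$$

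*The positive constants $c$ and $C$ depend only on $s,p,\gamma,f_1$ and $c_G$.*

Here $v_n(s)$ is the rate for a known target and $v_n(s')$ is the rate of linear smoothers. In (ii), as soon as $\gamma<s$, every estimator of the conditional law loses a power of $n$ against direct regression. Censoring changes only the constants.

**Remark 1.** The lower bound in (ii) uses conditional densities whose supremum grows with $n$. We do not determine the rate for smooth targets under [A1]. For a scalar response with restricted targets, we prove the median formula only for these Besov classes.

## 5. Examples

All the examples are in the vector framework, with $\Lambda$ fixed.

**Example 1 (sparse regression).** Take $d\le n$ orthonormal regressors. Let $\Theta$ consist of the combinations of at most $d_0$ of them that have norm at most $1$. It is classical that $R(\Theta)\asymp d_0\log(ed/d_0)/n$. Also $R^{\rm lin}(\Theta)=d/(n+d)$: use scalar shrinkage for the upper bound, and (7) below with the uniform law on the regressors for the lower bound. With $K\ge d$ responses, sparsity therefore gives no gain in rate to any plug-in estimator, even if $d_0=1$.

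**Example 2 (bounded variation).** Let $\Theta$ be defined by $\|\theta\|\le1$ and $\sum_i|\theta(x_{i+1})-\theta(x_i)|\le1$. Then $R\asymp n^{-2/3}$ and $R^{\rm lin}\asymp n^{-1/2}$ (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). The plug-in rate is $n^{-2/3}$ for $K\le n^{1/3}/\log n$ and $n^{-1/2}$ for $K\ge n^{1/2}$. In between it is $K/n$, up to a logarithm.

**Example 3 (shrinkage).** Suppose that $r_{\hat\pi}\le d/n$ on the unit ball of a subspace of dimension $d\le\kappa n/4$, as for least squares. Let $k=\min(K-2,d)$. Apply Proposition 2 below, with mass $1/n$ on each of $k$ orthonormal vectors of the subspace and the remaining mass on an arbitrary $\theta$. This gives $nr_{\hat\pi}(\theta)+kd/n\ge\kappa k/2$. Hence $r_{\hat\pi}(\theta)\ge\kappa k/(4n)$ for all $\|\theta\|\le1$. In this range, no estimator can improve the order of the remainder in Matsuda's (2022) oracle inequality.

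**Example 4 (the logarithm is needed).** Let $3\le K\le n^{1/3}$ with $n$ large, and let $D=\lfloor cK\log n\rfloor$ with $c$ small. Embed the Euclidean space $\mathbb R^{K-1}\times\mathbb R^D$ isometrically in $\mathbb H$. To each $u\in\{\pm n^{-1/2}\}^D$ attach a vector $z_u\in\mathbb R^{K-1}$ of norm $1/2$, in such a way that the points $\pm z_u$ are $n^{-1/4}$-separated. A volume argument shows that this is possible. Let
$$\Theta=\{a(\pm z_u,u):\ 0\le a\le1,\ u\in\{\pm n^{-1/2}\}^D\}.$$
This is the graph of a map defined on a closed subset of $\mathbb R^{K-1}$, with Lipschitz constant at most $(2+2n^{1/4})\sqrt{D/n}\le1$. Estimating the first component by a nearest point gives $R(\Theta)\le8K/n$.

Now take $\pi(g_0,z)=(z,2g_0u)$ for $(g_0,z)\in\mathbb R\times\mathbb R^{K-1}$. Both targets $(1/2,\pm z_u)$ have their regression function in $\Theta$. By averaging the two, $\hat\pi e_0/2$ estimates $(0,u)$ with risk at most $\sup_\Theta r_{\hat\pi}$. Each sign of $u$ is observed at a fixed signal-to-noise ratio. Hence $R^{\rm plug}(\Theta)\ge c'D/n\asymp K\log n/n$.

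## 6. Proofs

### 6.1. Proof of Proposition 1

Condition on the past and on $X_i$. Write $P=P_i(X_i)$, $T=T(X_i)$ and
$$d_j=f_j(X_i)-Pg_j,\qquad z_j=\lambda\langle d_j,(T-P)g_j\rangle .$$
Since $T\in\mathcal T$, the first-order condition in (5) gives $\sum_jw_{i-1,j}z_j\le0$. Also $z_j^2\le4\lambda^2b^2|d_j|^2$ and $|z_j|\le4\lambda b^2\le1/2$. We have
$$\log(w_{i,j}/w_{i-1,j})=\lambda\langle d_j,(\Xi_i-P)g_j\rangle-\tfrac\lambda2|d_j|^2 .\tag{6}$$
By (4), the conditional expectation of $w_{i,j}/w_{i-1,j}$ is at most
$$\exp\big(z_j-4\lambda^2b^2|d_j|^2\big)\le e^{z_j-z_j^2}\le1+z_j .$$
The last inequality is the one used by Cesa-Bianchi et al. (2007). Thus $\mathbb E\sum_jw_{m,j}\le J$, and $\mathbb E\log w_{m,j}\le\log J$ by Jensen's inequality.

The conditional expectation of (6) equals $\frac\lambda2\big(|(P-T)g_j|^2-|f_j(X_i)-Tg_j|^2\big)$. Summing over $i$ and using the convexity of the squared norm gives the result. $\square$

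### 6.2. Proof of Theorem 1

We first prove a Bayes risk bound for priors with fewer than $K$ atoms. We extend it to all finitely supported priors by sampling, and conclude by duality.

The starting point is a variant of the van Trees inequality (see Gill and Levit, 1995), in which the linear map applied to the parameter is itself estimated. Let $s_1,\dots,s_k$ be independent with density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. This density has Fisher information $10$. Put $t=\rho O(s_1,\dots,s_k)^\top$, where $\rho>0$ and $O$ is orthogonal.

**Lemma 1.** *Suppose that, given $t$, the data have a positive density which is continuously differentiable in $t$, with centred score and Fisher information at most $I_0$. Let $W:\mathbb R^k\to\mathbb H$ be linear. For any vector $\hat u\in\mathbb H$ and any linear map $\hat W$ computed from the data,*
$$\mathbb E\|\hat W-W\|_F^2+\mathbb E\|\hat u-\hat Wt\|^2\ge\operatorname{tr}\big[W(I+\mathcal J)^{-1}W^*\big],\qquad \mathcal J=10\rho^{-2}I+I_0 .$$

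*Proof.* Let $L$ be the left-hand side, which we may assume finite. Let $S$ be the gradient in $t$ of the logarithm of the joint density of $t$ and the data. Then $\mathbb ESS^\top\preceq\mathcal J$. The prior density vanishes on the boundary of its support, so integration by parts gives
$$\mathbb E(S\mid\text{data})=0,\qquad \mathbb E(tS^\top\mid\text{data})=-I .$$
With $M=W(I+\mathcal J)^{-1}$, we obtain $\mathbb E\langle\hat u-\hat Wt,MS\rangle=\mathbb E\langle\hat W,M\rangle_F$. By the Cauchy–Schwarz inequality,
$$\langle W,M\rangle_F=\mathbb E\langle W-\hat W,M\rangle_F+\mathbb E\langle\hat u-\hat Wt,MS\rangle\le\sqrt L\,\sqrt{\operatorname{tr}[M(I+\mathcal J)M^*]} .$$
Both $\langle W,M\rangle_F$ and the last trace equal $\operatorname{tr}[W(I+\mathcal J)^{-1}W^*]$. $\square$

For a finitely supported nonnegative measure $\mu$ on the unit ball, define
$$\Sigma_\mu=n\int\theta\theta^*\,d\mu(\theta),\qquad B(\mu)=\operatorname{tr}\big[\Sigma_\mu(I+\Sigma_\mu)^{-1}\big].$$
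The function $B$ is nondecreasing, and $B(a\mu)\ge aB(\mu)$ for $0\le a\le1$. If $\mu$ is a probability measure, completing the square gives the classical formula for the linear Bayes risk:
$$\min_A\int n\,r_A\,d\mu=B(\mu),\qquad\text{attained at }A=\Sigma_\mu(I+\Sigma_\mu)^{-1}.\tag{7}$$
From now on, write $r=n\,r_{\hat\pi}$.

**Proposition 2.** *If $\nu$ has at most $K-1$ atoms and total mass at least $1$, then $\int r\,d\nu\ge\kappa B(\nu)$.*

*Proof.* Since $B(a\nu)\ge aB(\nu)$, it suffices to treat a probability measure $\nu=\sum_{j=1}^kp_j\delta_{\theta_j}$. Let $Wt=\sum_j\sqrt{p_j}\,t_j\theta_j$, so that $nWW^*=\Sigma_\nu$.

The matrix $W^*W+\operatorname{diag}(p_j)$ has trace at most $2$. Take for the columns of $O$ an orthonormal basis of its eigenvectors, and take $\rho=(\sqrt\Lambda-1)/\sqrt2$. Then, almost surely,
$$\|Wt\|^2+\sum_jp_jt_j^2\le2\rho^2=(\sqrt\Lambda-1)^2 .\tag{8}$$
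Define a law $\pi_t$ by
$$\pi_te_0=Wt,\qquad \pi_te_j=\Lambda\theta_j\quad(1\le j\le k),\qquad \pi_te_j=0\quad(j>k).$$
It satisfies [A0], and its Fisher information in $t$ is $nW^*W$. Put
$$h=e_0-\frac1\Lambda\sum_{j=1}^k\sqrt{p_j}\,t_je_j,\qquad g_j^\pm=\frac{e_j}\Lambda\pm\sqrt{1-1/\Lambda}\;h .$$
Then $\pi_th=0$ and $\pi_tg_j^\pm=\theta_j$. By (8), $|g_j^\pm|^2\le1-1/\Lambda+(\sqrt\Lambda)^2/\Lambda^2=1$, so these are admissible targets. Averaging over the two signs and over $t$, the parallelogram identity gives
$$r_{\hat\pi}(\theta_j)\ge\mathbb E\|\hat\pi e_j/\Lambda-\theta_j\|^2+(1-1/\Lambda)\,\mathbb E\|\hat\pi h\|^2 .$$

Let $\hat W$ have columns $\sqrt{p_j}\,\hat\pi e_j/\Lambda$, and let $\hat u=\hat\pi e_0$. By linearity, $\hat\pi h=\hat u-\hat Wt$. Multiply the last inequality by $p_j$, sum over $j$ and apply Lemma 1. If $\lambda_i$ are the eigenvalues of $nW^*W$, we get
$$\int r\,d\nu\ge(1-1/\Lambda)\sum_i\frac{\lambda_i}{1+10\rho^{-2}+\lambda_i}\ge\kappa B(\nu).\qquad\square$$

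The next lemma uses ridge leverage sampling, as in El Alaoui and Mahoney (2015). We write $|\nu|$ for the total mass of $\nu$.

**Lemma 2.** *Let $\mu$ be a finitely supported probability measure, let $0<a\le1$, and suppose that $b=B(a\mu)>0$. For every $k\ge1$ there is a random measure $\nu$ with at most $k$ atoms such that*
$$\mathbb E\nu=a\mu,\qquad \operatorname{Var}|\nu|\le1/k,\qquad \mathbb EB(\nu)\ge b-2b^2/k .$$

*Proof.* Put $\Sigma=\Sigma_{a\mu}$, $Q=(I+\Sigma)^{-1}$ and $\ell(\theta)=an\langle\theta,Q\theta\rangle$. Then $\int\ell\,d\mu=b$. Let $w=2/(1+\ell/b)$, so that $\mu/w$ is a probability measure, $w\le2$ and $w\ell\le2b$. Draw $\theta_1,\dots,\theta_k$ independently from $\mu/w$, and set
$$\nu=\frac ak\sum_{i=1}^kw(\theta_i)\delta_{\theta_i}.$$
Then $\mathbb E\nu=a\mu$. The variance bound holds because $w(\theta_i)$ has mean $1$ and lies in $[0,2]$.

The symmetric matrix $D=Q^{1/2}(\Sigma_\nu-\Sigma)Q^{1/2}$ is centred, and
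$$\mathbb E\|D\|_F^2\le\frac1k\int w\ell^2\,d\mu\le\frac{2b^2}k .$$
Moreover $I+D=Q^{1/2}(I+\Sigma_\nu)Q^{1/2}\succeq Q$. Therefore
$$B(\nu)-b=\operatorname{tr}\big[Q\big(I-(I+D)^{-1}\big)\big]=\operatorname{tr}[QD]-\operatorname{tr}\big[QD^2(I+D)^{-1}\big].$$
Since $D^2(I+D)^{-1}\succeq0$ and $Q\preceq I+D$, the last trace is at most $\operatorname{tr}D^2$. Taking expectations completes the proof. $\square$

*Proof of (i).* Put $k=K-2$, $\zeta=\sqrt{(r_*+1)/k}$ and $\beta=\kappa-3\zeta$. We may assume that $\beta>0$. We claim that, for every finitely supported probability measure $\mu$,
$$\int r\,d\mu\ge\beta B(\mu).\tag{9}$$
Assume $B(\mu)>0$ and take $\nu$ from Lemma 2. Apply Proposition 2 to $\nu+(1-|\nu|)_+\delta_{\theta_*}$, take expectations, and let $r(\theta_*)\to r_*$. This gives
$$a\int r\,d\mu+r_*\,\mathbb E(1-|\nu|)_+\ge\kappa\,(b-2b^2/k),\qquad b=B(a\mu).\tag{10}$$

If $B(\mu)\le\zeta k$, take $a=1$. Then $\mathbb E(1-|\nu|)_+\le k^{-1/2}\le\zeta$, and $r_*\le\int r\,d\mu$. Thus $(1+\zeta)\int r\,d\mu\ge\kappa(1-2\zeta)B(\mu)$, which implies (9).

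If $B(\mu)>\zeta k$, choose $a$ such that $B(a\mu)=\zeta k$. Then $a\le\zeta k/B(\mu)$. Since $r_*\le\zeta^2k$, inequality (10) gives
$$a\int r\,d\mu\ge\kappa\zeta k(1-2\zeta)-\zeta^2k\ge\beta\zeta k ,$$
and (9) follows again.

Now let $\Theta_0$ be a finite set on which $r$ is finite. The function $(A,\mu)\mapsto\int(\beta nr_A-r)\,d\mu$ is convex in $A$ on the compact set $\{0\preceq A\preceq I\}$, and linear in the probability measure $\mu$ on $\Theta_0$. By (7), (9) and the minimax theorem, some $A$ in this set satisfies $\beta nr_A\le r$ on $\Theta_0$. The compact sets $\{0\preceq A\preceq I:\ \beta nr_A(\theta)\le r(\theta)\}$ thus have the finite intersection property. Any $A$ in their intersection proves (i).

*Proof of (ii).* If $r_*>\kappa/4$, then
$$\frac{r_*+1}{K-2}\le\frac{15\,r_*}{\kappa K}\le\frac{\kappa^2}{16},$$
and (i) applies.

If $r_*\le\kappa/4$, we show that $A=0$ works. When $n\|\theta\|^2\le1$, Proposition 2 with $\nu=\delta_\theta$ gives $r_{\hat\pi}(\theta)\ge\kappa\|\theta\|^2/2$. Otherwise take $\nu=a\delta_\theta+(1-a)\delta_{\theta_*}$, with $a=1/(n\|\theta\|^2)$, and let $r(\theta_*)\to r_*$. This gives $ar(\theta)+r_*\ge\kappa/2$. Hence $r_{\hat\pi}(\theta)\ge\kappa\|\theta\|^2/4$. $\square$

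### 6.3. Proof of Theorem 2 and Corollary 1

Put $b=\Lambda\sqrt K$, and choose an integer $m$ such that $\tau^2=m/(\eta n)\ge8b^2$. From the $n\times K$ data matrix we can simulate independent Gaussian matrices $\Xi_0,\dots,\Xi_m$ with mean $\pi$. Their entries have variance $1/(1-\eta)$ for $\Xi_0$ and $m/\eta$ for the others. Indeed, their precision-weighted average is sufficient and has the law of the data.

Let $(g_j)_{j\le J}$ be an $\epsilon$-net of the unit ball of $\mathbb R^K$, with $\epsilon=1/(14b^2n^{3/2})$ and $J\le(3/\epsilon)^K$. Add independent Gaussian noise to $\Xi_0g_j$ to bring its variance up to $1/(1-\eta)$. Apply $\mathcal A$, project on the unit ball of $\mathbb H$, and call the result $f_j$.

Conditionally on the $f_j$, apply Proposition 1 to $\Xi_1,\dots,\Xi_m$. Here the covariate is constant, $E=\mathbb H$, and $\mathcal T$ is the set defined by [A0]. The resulting $\hat\pi\in\mathcal T$ satisfies
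$$\mathbb E\|(\hat\pi-\pi)g_j\|^2\le\mathbb E\|f_j-\pi g_j\|^2+\frac{4\log J}{\eta n}.$$
Suppose that $\pi g=\theta$ and $|g-g_j|\le\epsilon$. Replacing $g_j$ by $g$ changes the two squared norms by at most $8b^2\epsilon$ and $4b^2\epsilon$. The input of $\mathcal A$ has mean $\pi g_j$, so its law is within $\sqrt n\,b\epsilon/2$ in total variation of the law with mean $\theta$. Since $\|f_j-\theta\|^2\le4$, we get $\mathbb E\|f_j-\theta\|^2\le r_{\mathcal A}(\theta)+2\sqrt n\,b\epsilon$. Altogether,
$$r_{\hat\pi}(\theta)\le r_{\mathcal A}(\theta)+\frac{4\log J}{\eta n}+\frac1n .$$
Averaging $\hat\pi$ over the auxiliary randomness preserves linearity and does not increase the risk. This proves Theorem 2.

For the corollary, note that $R\le R^{\rm lin}$ implies
$$\operatorname{med}\{R,x,R^{\rm lin}\}=\max\{R,\min(x,R^{\rm lin})\}=\min\{R^{\rm lin},\max(R,x)\}.$$
The lower bound follows from (3) and Theorem 1(ii).

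Multiplying the observation by $\sqrt{1-\eta}$ and using star-shapedness shows that the minimax risk at variance $1/(1-\eta)$ is at most $R/(1-\eta)$. Optimizing over $\eta$ in Theorem 2 then gives
$$\sqrt{R^{\rm plug}}\le\sqrt R+\sqrt{CK\log(nK\Lambda)/n}.$$
With (3), this proves the upper bound and the first limit. The second limit follows from (3) and Theorem 1(i), which give
$$1\ge\frac{R^{\rm plug}}{R^{\rm lin}}\ge\kappa-3\sqrt{\frac{nR^{\rm lin}+1}{K-2}}.\qquad\square$$

### 6.4. Proof of Theorem 3

The converse holds because $\operatorname{Var}(g(Y_1)\mid X_1)\le1-\theta^2(X_1)$ when $|g|\le1$ and $\pi g=\theta$.

For the domination, we hide the target at a fine scale, in the spirit of the negative result of Bickel and Ritov (2003). Split $[0,1]$ into $M>n^2$ equal cells. Let $\psi_l$ equal $1$ and $-1$ on the two halves of the $l$-th cell, and $0$ elsewhere. Take independent random signs $\xi_l$, and put
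$$g=\sum_l\xi_l\psi_l,\qquad \pi(x,y)=1+\theta(x)g(y)\quad(0\le y\le1),\qquad U_i=g(Y_i).$$
Then [A1] holds and $\pi g=\theta$. Let $\mathbb P_\theta$ be the joint law of the sample and the signs. Its density with respect to $\mathbb P_0$ is $\prod_i(1+\theta(X_i)U_i)$.

Let $\Omega$ be the event that the $Y_i$ fall in distinct cells $l_1,\dots,l_n$. Under $\mathbb P_0(\cdot\mid\Omega)$, and given the sample, the $U_i$ and the signs of the empty cells are independent and uniform. The density above depends only on $(X_i,U_i)_{i\le n}$. It follows that:

* $\mathbb P_\theta(\Omega)=\mathbb P_0(\Omega)\ge1-n^2/M$;
* given $\Omega$, the $(X_i,U_i)$ form an i.i.d. binary regression sample with regression function $\theta$;
* given $\Omega$ and $(X_i,U_i)_{i\le n}$, the law of the remaining variables does not depend on $\theta$.

Since $\hat\pi g=\sum_l\xi_l\hat\pi\psi_l$ and $\xi_{l_i}=U_i\psi_{l_i}(Y_i)$, we obtain
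$$\mathbb E_\theta\big(\hat\pi g\mid (X_i,U_i)_{i\le n},\Omega\big)=\sum_iW_i^MU_i,\qquad W_i^M=\mathbb E_0\big(\psi_{l_i}(Y_i)\,\hat\pi\psi_{l_i}\mid X_1,\dots,X_n,\Omega\big).$$
The weights are square integrable because $\mathbb E_0\sum_l\|\hat\pi\psi_l\|^2\le r_{\hat\pi}(0)$. Jensen's inequality gives
$$r_{\hat\pi}(\theta)\ge(1-n^2/M)\,r_{W^M}(\theta)\qquad\text{for all }\theta .$$
Taking $\theta=0$ shows that $(W^M)$ is bounded for the Hilbert norm $(\mathbb E\sum_i\|W_i\|^2)^{1/2}$. Let $W$ be the weak limit of a subsequence. For each $\theta$, the map $W\mapsto r_W(\theta)$ is convex and continuous, hence weakly lower semicontinuous. Thus $r_W(\theta)\le r_{\hat\pi}(\theta)$. $\square$

### 6.5. Proof of Theorem 4

**Upper bounds.** We use the following known facts.

(a) For $s>1/p$, the unit ball of $B^s_{p,\infty}$ is uniformly bounded and equicontinuous. Its $\epsilon$-entropy in the supremum norm is $O(\epsilon^{-1/s})$ (see Birgé and Massart, 2000). For $p\le2$ it is bounded in $B^{s'}_{2,\infty}$. Piecewise polynomials of a suitable fixed degree on $D$ equal intervals therefore approximate it in $L^2$ within $O(D^{-s'})$.

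(b) Let $V$ be a finite-dimensional space of functions, and consider $m$ i.i.d. observations with responses bounded by $b$ and regression function $\theta$. The estimator of Forster and Warmuth (2002) is linear in the responses. Whatever the design, its risk is at most $\inf_{v\in V}\|\theta-v\|^2+2b^2\dim V/m$.

(c) Let $F_Y$ be the c.d.f. of $Y_1$. The Kaplan–Meier estimator $\hat G$ based on $m$ observations satisfies, for a numerical constant $C$ (Bitouzé et al., 1999),
$$\mathbb P\big(\sqrt m\,\|(1-F_Y)(\hat G-G)\|_\infty>x\big)\le2.5\,e^{-2x^2+Cx}.$$

Compute $\hat G$ on one half of the sample, and put $\hat S=\max(1-\hat G,c_G)$. On the other half, define $\Xi_ig=\Delta_ig(Z_i)/\hat S(Z_i)$. Without censoring, use $\Xi_ig=g(Y_i)$ and $c_G=1$. Given the first half,
$$\mathbb E(\Xi_ig\mid X_i)=\pi^\circ g(X_i),\qquad \pi^\circ(x,y)=\pi(x,y)\,\frac{1-G(y)}{\hat S(y)} .$$
By (c) and [A3], $\mathbb E\|\pi^\circ g-\pi g\|^2\le C\|g\|_\infty^2/n$.

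Apply (b) to the responses $\Xi_ig$, with piecewise polynomials on $D\asymp n^{1/(2s'+1)}$ intervals. This defines a plug-in estimator. By (a) and [A2], its risk on $\Theta$ is $O(v_n(s'))$.

For the second estimator, let $(g_j,f_j)$ run through the product of minimal $\epsilon$-nets of $\mathcal G$ and $\Theta$ in the supremum norm. At the cost of doubling $\epsilon$, the $g_j$ can be taken to be step functions on a common regular partition. Let $\mathcal T$ consist of the nonnegative histograms on that partition with mass at most $1/c_G$. Condition (4) holds with constants $b$ and $\tau$, by Hoeffding's lemma.

If $\pi g\in\Theta$, some pair $(g_j,f_j)$ is uniformly within $2\epsilon$ of $(g,\pi g)$. Proposition 1 then gives
$$\mathbb E\|\hat\pi g-\pi g\|^2\le C\Big(\epsilon^2+\frac{1+\log J}n\Big).$$
In case (i), $\log J\le C\epsilon^{-1/s}+K\log(3/\epsilon)$, and we take $\epsilon^2=v_n(s)$. In case (ii), $\log J\le C\epsilon^{-1/\min(s,\gamma)}$, and we take $\epsilon^2=v_n(\min(s,\gamma))$. Choosing the estimator with the smaller bound proves both upper bounds.

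**Lower bounds.** Censored data with a fixed $G$ can be simulated from uncensored data. We may therefore work in the scalar framework. Take $X_1$ uniform, and let $\mathcal R=\sup_\Theta r_{\hat\pi}$.

Fix a $C^\infty$ function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. For an integer $k\le\sqrt n$, let $\varphi_j(x)=\sqrt k\,\varphi(kx-j+1)$, which is supported in $I_j=[(j-1)/k,j/k)$. We use the standard bound
$$\Big\|\sum_{j=1}^ka_j\varphi_j\Big\|_{B^s_{p,\infty}}\le Ck^{s+1/2-1/p}\,|a|_p .\tag{11}$$

Choose $g_0$ supported in $[1/2,1]$ such that $2g_0\in\mathcal G$, $\int g_0=0$ and $\int g_0^2\ge c$. In case (i), give it the values $1/2$ and $-1/2$ on the last two blocks of $\lfloor K/4\rfloor$ bins. In case (ii), take a fixed smooth function.

For a small constant $\epsilon$, and $t$ as in Lemma 1 with $\rho=1$, define on $[0,1]^2$
$$\pi_t(x,y)=\pi_0(x,y)+\frac{(Wt)(x)\,g_0(y)}{\int g_0^2},\qquad Wt=\frac\epsilon{\sqrt n}\sum_jt_j\varphi_j .$$
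Each baseline $\pi_0$ below is at least $1/8$, equals $1/4$ for $y\ge1/2$, and has mass at most $1/2$ on $[0,1]$. The remaining mass is spread uniformly on $(1,2]$, so that $\mathbb P(Y_1>1)\ge1/2$.

Since $|t_j|\le\sqrt k$, we have $\|Wt\|_\infty\le C\epsilon k/\sqrt n\le C\epsilon$. For small $\epsilon$, it follows that $\pi_t\ge1/8$ and that the Fisher information is at most $CnW^*W\preceq I$. Also $\pi_tg_0=Wt$. Lemma 1 gives, for every $\hat W$,
$$\mathbb E\|\hat W-W\|_F^2+\mathbb E\|\hat\pi g_0-\hat Wt\|^2\ge\frac{\epsilon^2k}{12n}.\tag{12}$$

First take $\pi_0=1/4$, $O=I$, $\hat W=W$ and $k=\lfloor n^{1/(2s+1)}\rfloor$. By (11), $Wt\in\Theta$. Thus (12) gives $\mathcal R\ge c\,v_n(s)$.

Next let $k\le n^{1/(2s'+1)}$, which is at most $\sqrt n$ because $s'>1/2$. By (11), each spike $\theta_j=\epsilon\sqrt{k/n}\,\varphi_j$ lies in $\Theta$. Suppose that we can find $\pi_0$, $O$ and targets $h_1,\dots,h_k\in\mathcal G$ such that, for all $t$ in the support of the prior,
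$$\pi_th_j=\theta_j,\qquad g_t:=g_0-k^{-1/2}\sum_jt_jh_j\in\mathcal G .\tag{13}$$
Let $\hat W$ have columns $k^{-1/2}\hat\pi h_j$. The first term of (12) equals $k^{-1}\sum_j\mathbb E\|\hat\pi h_j-\theta_j\|^2$, so it is at most $\mathcal R$. The second equals $\mathbb E\|\hat\pi g_t\|^2$. It is also at most $\mathcal R$, because $\pi_tg_t=0\in\Theta$. Hence $\mathcal R\ge ck/n$. It remains to arrange (13).

*Case (i).* Let $k$ be the largest power of $2$ not exceeding $\min(K/4,n^{1/(2s'+1)})$, and let $H$ be a Hadamard matrix of order $k$. Take $\psi_1,\dots,\psi_k$ with disjoint supports in $[0,1/2)$, each equal to $1$ and $-1$ on two blocks of $\lfloor K/(4k)\rfloor$ bins. Set
$$h_j=\frac12\sum_lH_{jl}\psi_l,\qquad O=\frac H{\sqrt k},\qquad \pi_0(x,y)=\frac14+\sum_j\frac{\theta_j(x)h_j(y)}{\int h_j^2}.$$
The $h_j$ are orthogonal, with $\int h_j=0$ and $\int h_j^2\ge1/16$. The $\theta_j$ have disjoint supports and are bounded by $C\epsilon$. So, for small $\epsilon$, the baseline has the required properties, $\pi_t$ satisfies [A1], and $\pi_th_j=\theta_j$.

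Finally, $k^{-1/2}\sum_jt_jh_j=\frac12\sum_ls_l\psi_l$, where the $s_l\in[-1,1]$ are the variables that define $t$. Thus (13) holds, and $\mathcal R\ge c\min(K/n,v_n(s'))$.

*Case (ii).* Let $k=\lfloor n^{1/(2\max(s',\gamma)+1)}\rfloor$, $O=I$ and $h_j(y)=c_1k^{-\gamma}\varphi_j(2y)$. By (11) for $B^\gamma_{2,\infty}$, we can fix $c_1>0$ such that $2\sum_ja_jh_j\in\mathcal G$ whenever $|a|_2\le1$. Then $h_j$ and $g_t$ belong to $\mathcal G$. Set
$$\pi_0(x,y)=\frac14+\frac k2\sum_j\mathbf 1_{I_j}(x)\mathbf 1_{I_j}(2y)+\sum_j\frac{\theta_j(x)h_j(y)}{\int h_j^2}.$$
The last sum vanishes wherever the middle one does. Its absolute value is at most $C\epsilon k\cdot k^{\gamma+1/2}/\sqrt n$, which is at most $k/2$ for small $\epsilon$. Hence $\pi_0\ge1/4$, its mass on $[0,1]$ is $1/2$, and $\pi_th_j=\theta_j$. Thus (13) holds, and $\mathcal R\ge c\min(v_n(\gamma),v_n(s'))$.

In each case, the maximum of this bound and $c\,v_n(s)$ is the stated median, up to a constant. $\square$
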